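# Minimum Weight Norm at Width $d$ Is $\Theta\big((K/\log K)^{1+1/d^2}\big)$

Claude

*Autonomous unpublished manuscript*

## Abstract

How wide must a network be before its weight norm measures Kolmogorov complexity? Mușat (2026) proved that a constant-precision looped transformer needs weight norm $\sim K/\log K$ to compute a function of complexity $K$, if its residual width is unrestricted. We show that this equivalence fails polynomially at every fixed width, even with unlimited attention heads and MLP units. For every sufficiently large fixed width $d$, the minimum norm has order $(K/\log K)^{1+1/d^2}$. We determine the leading constant within a factor $1+O(1/d)$, in terms of the volume of an explicit polytope. For growing widths, there is a transition at $d=(\log K)^{1/2+o(1)}$. Below it, the norm exceeds $K$ by more than any power of $\log K$. Above it, the norm is asymptotic to $K/\log\min(d,K)$. The original equivalence therefore holds exactly when the width may reach $K^{1-o(1)}$.

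## 1 Introduction

One explanation for the success of weight decay is that small weights describe short programs. Mușat (2026) made this precise for Constant-Precision Looped Transformers (CPLTs). If weights are multiples of $\delta$, the least value of $\|\theta\|_p^p/\delta^p$ among networks computing $f$ is asymptotic to $K(f)/\log K(f)$. Logarithms are in base 2 throughout.

This minimum ranges over all architectures, and the network constructed to attain it has about $K/\log^2K$ residual coordinates. Turing universality, on the other hand, needs only a constant number. Mușat expects the equivalence to extend to most universal looped architectures, and lists memory constraints as an open direction. Can it be proved with a narrow residual stream?

We show that it cannot, and we determine what replaces it. Let $\mathcal N_d(f)$ be the same minimum over networks with at most $d$ residual coordinates. The number of heads, their dimensions and the size of the MLP remain free. Our main result is a lower bound with a matching construction.

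**Theorem 1 (Fixed width).** *There are constants $d_0,C$ and explicit numbers $\omega_d=\Theta(d^{3/2})$ with the following property. For every $d\ge d_0$ and every total computable $f$ whose complexity $K=K(f)$ is large enough in terms of $d$,*

$$
1-\frac{C}{d^2}\;\le\;\frac{\mathcal N_d(f)}{\omega_d\,(K/\log K)^{1+1/d^2}}\;\le\;1+\frac Cd .
$$

The exponent is an addressing cost. At fixed width the MLP stores almost nothing, so the program must be spread over about $K/\log K$ attention heads. Heads with the same scores merge, so they need distinct query–key matrices, up to a bounded multiplicity. These matrices are lattice points in dimension $d^2$, and $H$ distinct lattice points have total length $\Omega(H^{1+1/d^2})$.

The harder direction is to attain the full dimension $d^2$. The interpreter occupies some residual coordinates, and reserving even one of them would worsen the exponent. We use a change of lattice basis that lets the interpreter and the addresses share coordinates.

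Our second result covers widths that grow with the complexity.

**Theorem 2 (Growing width).** *Fix $0<\varepsilon<1/2$ and let $K=K(f)\to\infty$.*

1. *Uniformly over $d\ge(\log K)^{1/2+\varepsilon}$, we have $\mathcal N_d(f)\sim K/\log\min(d,K)$.*
2. *For all $d\le(\log K)^{1/2-\varepsilon}$, we eventually have $\mathcal N_d(f)\ge K\cdot2^{(\log K)^{\varepsilon}}$.*

For example, restricting the width to $\sqrt K$ doubles the minimum norm.

**Paper Overview.** Section 2 reviews earlier work, and Sections 3 and 4 fix the model and notation. Section 5 turns networks into programs, which gives the lower bounds. Section 6 turns programs into networks, with the full constructions in the appendices. Section 7 combines the two directions. Section 8 draws a consequence for generalization, and Section 9 discusses the results.

## 2 Related Work

### 2.1 Weight Norm and Description Length

The closest work is Mușat (2026). We use its model and its Turing machine simulator, and our Proposition 5(a) is its sparse encoding with the width made explicit. Its strategy of loading a program from the weights into a fixed interpreter also underlies our constructions. A similar logarithmic saving for the number of states of a Turing machine goes back to Chaitin (1966).

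Shaw et al. (2026) obtain asymptotically optimal codes for transformers by storing a program in learned prompt tokens. Liu et al. (2026) store a target transformer in the embedding of a fixed one and study the embedding dimension this requires. At fixed width our model has only constantly many embedding weights, so neither kind of storage is available.

### 2.2 Capacity of Attention

Mahdavi et al. (2024), Kajitsuka and Sato (2025) and Nichani et al. (2025) bound the memorization capacity of transformers in terms of head and parameter counts. We instead bound the norm of quantized weights, for each individual function and with unlimited looping. Recovering many stored digits from one number is related to the bit extraction technique of Bartlett et al. (1998).

### 2.3 Factorizations and Lattice Points

We describe a head by its query–key and output–value products, following Elhage et al. (2021). For real weights, an $\ell_2$ penalty on two factors induces the nuclear norm on their product (Srebro et al., 2005). For quantized weights, the corresponding object is an atomic norm in the sense of Chandrasekaran et al. (2012).

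Summing the shortest lattice vectors, and using primitive vectors to obtain distinct directions, are ideas from Jarník's (1926) work on convex curves. Measuring the cost of a matrix by the rectangles that compose it is classical in circuit complexity (Lupanov, 1956).

## 3 Constant-Precision Looped Transformer

We recall the model of Mușat (2026). Weights lie in $\mathcal Q=\delta\mathbb Z\cap[-M,M]$, where $\delta^{-1}\in\mathbb N$ and $M\ge1$. Activations are exact rationals. The context $\mathbf X$ has $d$ rows, and one column $\mathbf X_i$ for each position $i\ge0$. It starts as the learned embedding of $\mathtt{BOS}$, the input string and $\mathtt{EOS}$.

Each step applies the two sublayers

$$
\mathbf X\mapsto\mathbf X+\sum_h\mathbf W^h_O\mathbf W^h_V\mathbf X\mathbf A^h,
\qquad
\mathbf X\mapsto\mathbf X+\mathbf W_{\rm out}(\mathbf W_{\rm in}\mathbf X)_+ ,
$$

and then appends the embedding of a symbol $\mathtt{EXT}$. Here $(\cdot)_+$ is the ReLU. Column $j$ of $\mathbf A^h$ is the uniform distribution on the positions $i$ maximizing

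$$
(\mathbf W^h_K\mathbf X_i)^\top(\mathbf W^h_Q\mathbf X_j)+P^h(i-j).
$$

The bias $P^h(i-j)$ is a learned weight when $|i-j|\le R$, where $R\ge1$, and is zero otherwise. After each step, linear readouts at position 0 decide whether to emit, which symbol to emit, and whether to halt.

## 4 Formal Definition

Fix $p\ge1$, the constants $\delta,M,R$, the alphabet, and an optimal prefix-free machine $U$. The complexity $K(f)$ is the length of the shortest program $\pi$ with $U(\pi,\cdot)=f$. Implicit constants may depend on these choices. Dependence on $d$ is shown by a subscript, except in limits where $d$ is declared fixed. Write

$$
D=d^2,\qquad m=\lfloor M/\delta\rfloor,\qquad\tau=|\mathcal Q|^{2R+1}.
$$

**Definition (Neural complexity at width $d$).** The *cost* of a network is $\|\theta\|_p^p/\delta^p$. We let $\mathcal N_d(f)$ be the least cost of a CPLT with at most $d$ residual coordinates that computes $f$, or $\infty$ if there is none.

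A head acts only through the triple $(B,C,P)$, where $B$ and $C$ are the integer $d\times d$ matrices defined by

$$
\mathbf W_K^\top\mathbf W_Q=\delta^2B,\qquad\mathbf W_O\mathbf W_V=\delta^2C .
$$

Let $\gamma(B)$ be the least value of $\sum_i(\|\mathbf u_i\|_p^p+\|\mathbf v_i\|_p^p)$ over decompositions $B=\sum_i\mathbf u_i\mathbf v_i^\top$ with $\mathbf u_i,\mathbf v_i\in\{-m,\dots,m\}^d$. Each term is one channel of the head, and channels can be padded with zeros. The cheapest head with triple $(B,C,P)$ therefore costs $\gamma(B)+\gamma(C)$, plus the cost of $P$. Using one term per unit of each entry gives $\gamma(B)\le2\sum_{a,b}|B_{ab}|$.

**Definition (Head polytope).** Let

$$
\mathcal P_d=\operatorname{conv}\Big\{\frac{\mathbf u\mathbf v^\top}{\|\mathbf u\|_p^p+\|\mathbf v\|_p^p}:\mathbf u,\mathbf v\in\{-m,\dots,m\}^d\setminus\{0\}\Big\},
\qquad
\omega_d=\operatorname{vol}(\mathcal P_d)^{-1/D}.
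$$

This polytope is symmetric and has nonempty interior. We write $\|\cdot\|$ for the norm with unit ball $\mathcal P_d$.

**Lemma 3 (Cost of a matrix).** *Every integer matrix $B$ satisfies $\|B\|\le\gamma(B)\le\|B\|+O_d(1)$, and its entries have magnitude at most $m\|B\|$. Moreover, $\omega_d=\Theta(d^{3/2})$.*

*Proof.* The first inequality is the triangle inequality. For the second, write $B$ as a nonnegative real combination of the finitely many products $\mathbf u\mathbf v^\top$, with total cost $\|B\|$. Round the coefficients down. The remainder is an integer matrix with entries $O_d(1)$, so it costs $O_d(1)$. The bound on entries holds for the generators of $\mathcal P_d$, hence in general. The volume is estimated in Appendix D. ∎

For fixed $d$, counting lattice points in a dilated convex body gives

$$
\#\{B\in\mathbb Z^{d\times d}:\|B\|\le L\}\sim(L/\omega_d)^D\qquad(L\to\infty).\tag{1}
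$$

In constructions, we specify heads by their triples. We specify an MLP unit by an input row with entries in $\{0,\pm1\}$ and an arbitrary integer output column $\mathbf o$. Such a unit is realized by $\|\mathbf o\|_1$ copies, each with a single output weight $\pm1$. Our units have bounded fan-in, so each costs $O(\|\mathbf o\|_1)$.

## 5 Programs from Weights

Call $(B,P)$ the *type* of a head. Repeating a type adds no new attention pattern, which leads to a short description of narrow networks.

**Lemma 4 (Merging).** *A network of width $d$ and cost at most $N$, where $N\ge2$, can be simulated from $O(d|\mathcal Q|^d\log N)$ bits together with a set of triples $(B_h,C_h,P_h)$ of distinct types satisfying*

$$
\sum_h(\|B_h\|+\|C_h\|)\le N.\tag{2}
$$

*Proof.* Heads of one type have the same attention matrix on every context, so we may replace them by one head and add their matrices $C$. Lemma 3 and the triangle inequality give (2).

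The MLP has at most $|\mathcal Q|^d$ distinct input rows. For each row, we record the sum of the corresponding output columns. This is $\delta$ times an integer vector with entries of magnitude at most $N$. The embeddings and readouts take $O(d)$ bits. ∎

**Proposition 5 (CPLT → Program).** *Suppose $\mathcal N_d(f)\le N$ for an integer $N\ge2$. Then:*

*(a) $K(f)\le N\log\min(d,N)+O(N)$.*

*(b) $K(f)=O\big((DN^{D/(D+1)}+d|\mathcal Q|^d)\log N\big)$.*

*(c) For fixed $d$ and $K=K(f)\to\infty$,*

$$
N\ge(1-o(1))\,a_d\,(K/\log K)^{1+1/D},\qquad a_d=\frac D{D+1}\,\tau^{-1/D}\omega_d .
$$

*Proof.* *Part (a).* Delete unused coordinates, units, channels and heads. At most $\min(d,N)$ coordinates and $N$ heads remain. List the nonzero non-positional weights, grouped by unit, channel, embedding or readout. Each needs $\lceil\log\min(d,N)\rceil$ bits for its residual coordinate, and $O(1)$ bits for its value, its role and separators. Positional biases take $O(1)$ bits per head.

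*Part (b).* Apply Lemma 4 and put $L=N^{1/(D+1)}/(3m)$. At most $\tau(2\lfloor mL\rfloor+1)^D\le\tau N^{D/(D+1)}$ types have $\|B\|\le L$. By (2), at most $N/L=3mN^{D/(D+1)}$ heads have $\|B\|>L$. Each triple takes $O(D\log N)$ bits.

*Part (c).* Let $H_N$ be the largest number of distinct types whose norms $\|B\|$ sum to at most $N$. By (1), the $j$-th smallest norm of a type is asymptotic to $\omega_d(j/\tau)^{1/D}$. Summing over $j$ gives

$$
N\sim a_dH_N^{1+1/D}.\tag{3}
$$

Now count sets of $H\le H_N$ triples. Their $2DH$ matrix entries have magnitudes summing to at most $mDN$. The number of integer vectors with this property is at most

$$
2^{2DH}\binom{mDN+2DH}{2DH}\le\big(e(m+2)N/H\big)^{2DH},
$$

since $H\le N$ for large $N$. There are $\tau^H$ choices of biases. The triples are distinct, so each set is counted $H!\ge(H/e)^H$ times. The logarithm of the number of sets is therefore at most

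$$
\phi(H)=H\log\big(c_dN^{2D}/H^{2D+1}\big)
$$

for a constant $c_d$. By (3), $N^{2D}/H_N^{2D+1}=\Theta_d(H_N)$. Hence, for large $N$, the function $\phi$ increases on $[1,H_N]$, and $\phi(H_N)\sim H_N\log H_N$.

The sets just counted can be enumerated from $N$ and $H$. Specifying one by its index gives $K\le(1+o(1))H_N\log H_N$. Thus $H_N\ge(1-o(1))K/\log K$, and (3) completes the proof. ∎

*Remark.* At fixed width, bounding either the number of heads or their dimension leaves $O(1)$ triples after merging. Then $K(f)=O(\log N)$, so the norm is at least exponential in the complexity.

## 6 Weights from Programs

We use heads as memory cells, with $B$ holding an address and $C$ holding a piece of the program. We prepare three tools and then assemble them.

### 6.1 Encoding Addresses in Heads

Fix $d\ge4$ and a large integer $L$. Put $\lambda=4mL+1$ and $\Lambda=\lambda^d$, and define

$$
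\mathbf x=(1,\lambda,\dots,\lambda^{d-1})^\top,\qquad
\mathbf y=(\Lambda/\lambda,\ \Lambda+1,\ 0,\ \Lambda^2,\Lambda^3,\dots,\Lambda^{d-2})^\top.\tag{4}
$$

The first two entries are chosen so that $x_1y_2-x_2y_1=1$. The *address* of $B$ is the integer pair

$$
(v,w)=(\mathbf e_3^\top B\mathbf x,\ \mathbf y^\top B\mathbf x).
$$

**Lemma 6 (Addresses).** *For large $L$, there is a set $\mathcal B$ of at least $\frac14(L/\omega_d)^D$ integer matrices with pairwise non-parallel addresses, each satisfying*

$$
\|B\|\le L,\qquad\mathbf x^\top B\mathbf x<0,\qquad0<|v|<\Lambda,\qquad|w|<\Lambda^{d-1}.
$$

*Proof.* In the ball $\|B\|\le L$, entries have magnitude at most $(\lambda-1)/4$. Therefore

$$
\|B\mathbf x\|_\infty<\Lambda/4,\tag{5}
$$

which gives the upper bounds on $|v|$ and $|w|$.

*Part I, Injectivity.* Suppose two matrices in the ball have the same address. Let $E$ be their difference and $\mathbf r=E\mathbf x$. Then $\|\mathbf r\|_\infty<\Lambda/2$, $r_3=0$ and $\mathbf y^\top\mathbf r=0$.

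The integer $r_1\Lambda/\lambda+r_2(\Lambda+1)$ is divisible by $\Lambda^2$ and smaller than $\Lambda^2$ in magnitude, so it vanishes. Hence $\Lambda+1$ divides $r_1$, which forces $r_1=r_2=0$. Reducing modulo successive powers of $\Lambda$ gives $\mathbf r=0$. Doing the same with powers of $\lambda$ in each row gives $E=0$.

*Part II, Coprimality.* Each of the equations $v=0$, $w=0$ and $\mathbf x^\top B\mathbf x=0$ defines a hyperplane, which contains $O_d(L^{D-1})$ lattice points of the ball. Discard these points.

Modulo a prime $\ell$, the address map is onto $\mathbb F_\ell^2$. Indeed, $B_{31}$ has coefficient 1 in $v$ and does not occur in $w$, while $B_{11}$ and $B_{21}$ occur only in $w$, with coprime coefficients. For fixed $\ell$, the lattice points of the ball equidistribute among residue classes as $L\to\infty$. So $\ell$ divides both $v$ and $w$ for a fraction $\ell^{-2}+o(1)$ of them.

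By injectivity, all primes $\ell>\ell_0$ together account for at most

$$
\sum_{\ell>\ell_0}\frac{2\Lambda}\ell\cdot\frac{2\Lambda^{d-1}}\ell=O_d(L^D/\ell_0)
$$

of the remaining points. The sum of $\ell^{-2}$ over all primes is less than $0.46$. Choosing $\ell_0$ and then $L$ large, we retain at least $\frac12(L/\omega_d)^D$ matrices with $\gcd(v,w)=1$.

This set is closed under negation. Keep the half with $\mathbf x^\top B\mathbf x<0$. Parallel primitive pairs agree up to sign, so by injectivity they come from matrices that agree up to sign. We kept only one matrix from each such pair. ∎

### 6.2 Encoding Strings in Heads

At growing width, each weight of $C$ should carry almost $\log d$ bits, even when a head has many more than $d$ channels. An *$s$-rectangle* is the indicator matrix of a set $I\times J$ with $|I|=|J|=s$. It costs at most $2s$.

**Lemma 7 (Rectangles).** *Fix $s\ge2$. For $b\ge s$ and $1\le t\le b^{2-2/s}$, the set $\mathcal M$ of $b\times b$ matrices that are sums of $t$ such rectangles satisfies*

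$$
\log|\mathcal M|\ge t\big((2s-2)\log b-O_s(1)\big).
$$

*Proof.* Choose $t$ rectangles independently and uniformly. Suppose their union covers a fixed $s\times s$ block. Then at most $s^2$ of them suffice to cover it, and they meet it in nonempty pieces of sizes $i_\nu\times j_\nu$ with $\sum_\nu i_\nu j_\nu\ge s^2$. There are $O_s(1)$ patterns of pieces. Each occurs with probability at most

$$
\prod_\nu t\,(s/b)^{i_\nu+j_\nu}=O_s\big(b^{-\sum_\nu(i_\nu+j_\nu-2+2/s)}\big).
$$

For $1\le i,j\le s$ we have $i+j-2+2/s\ge(2s-2)ij/s^2$. Both sides are affine in each variable, so it is enough to check the four corners. The block is therefore covered with probability $O_s(b^{2-2s})$.

There are at most $b^{2s}$ blocks. By Markov's inequality, at least half of the ordered choices of rectangles cover at most $c_sb^2$ blocks, for a constant $c_s$. The sum of such a choice has at most $(c_sb^2)^t$ ordered decompositions. Hence $|\mathcal M|\ge\frac12\big(\binom bs^2/(c_sb^2)\big)^t$. ∎

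### 6.3 Sharing the Residual Stream

The vectors $\mathbf x$ and $\mathbf y$ overlap the coordinates of the interpreter. The next lemma lets us treat them as two independent coordinates. Attention decodes the new basis and the MLP encodes it again, so the input weights of the MLP stay bounded.

**Lemma 8 (Change of basis).** *Let $T$ be an integer matrix of determinant 1 that differs from the identity only in its first two columns. Consider a network, specified as in Section 4, whose coordinates $z_1,z_2$ vanish in all embeddings and always vanish at position 0. Modify it as follows.*

1. *Replace each head $(B,C,P)$ by $(T^{-\top}BT^{-1},\,CT^{-1},\,P)$.*
2. *Add a head with $B=0$ and $C=\delta^{-2}(T^{-1}-I)$, whose only nonzero bias is $P(0)=1$.*
3. *Multiply every MLP output column by $T$.*
4. *For $i=1,2$, add units $(\pm z_i)_+$ with output columns $\pm(T-I)\mathbf e_i$.*

*Whenever the original context is $\mathbf Z$, the new context is $T\mathbf Z$. The two networks compute the same function.*

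*Proof.* The embeddings are fixed by $T$. Suppose the context is $T\mathbf Z$ before a step. The transformed heads have the original scores and outputs. The added head attends from each position to itself and contributes $\mathbf Z-T\mathbf Z$. The attention sublayer therefore returns exactly the original intermediate context $\mathbf Z'$.

The MLP then returns

$$
\mathbf Z'+(T-I)\mathbf Z'+T\mathbf W_{\rm out}(\mathbf W_{\rm in}\mathbf Z')_+,
$$

which is $T$ times the original output. Column 0 is fixed by $T$, so the readouts agree. ∎

### 6.4 Encoding Programs in Weights

**Proposition 9 (Program → narrow CPLT).** *There is a constant $k$ such that, for every fixed $d\ge2k$ and $n\to\infty$, every $f$ with $K(f)\le n$ satisfies*

$$
\mathcal N_d(f)\le(1+o(1))\,32^{1/D}(1-k/d)^{-2}\,\omega_d\,(n/\log n)^{1+1/D}.
$$

The interpreter presents a query along $\mathbf x$ and a key along $\alpha\mathbf e_3+\beta\mathbf y$. The heads that select this key are those whose addresses satisfy $\alpha v+\beta w>0$. Tilting this half-plane slightly changes the choice of a single head, and the difference between the two responses reveals its contents. The proof is in Appendix B.

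**Proposition 10 (Program → wide CPLT).** *Fix $\varepsilon>0$ and let $n\to\infty$. Uniformly over $d\ge(\log n)^{1/2+\varepsilon}$, every $f$ with $K(f)\le n$ satisfies*

$$
\mathcal N_d(f)\le(1+o(1))\,n/\log\min(d,n).
$$

Here a binary address of $\log n$ bits fits in a matrix of side $\lceil\sqrt{\log n}\rceil$. Lemma 7 lets each head store enough data to make the cost of its address negligible. The proof is in Appendix C.

## 7 Neural Complexity at Restricted Width

*Proof of Theorem 1.* Take $d_0=2k$, and combine Proposition 5(c) with Proposition 9 for $n=K$. Their constants are $(1-O(1/d^2))\omega_d$ and $(1+O(1/d))\omega_d$. Increasing $C$ absorbs the $o(1)$ terms once $K$ is large in terms of $d$. Lemma 3 gives the order of $\omega_d$. ∎

*Proof of Theorem 2.* Put $N=\lceil\mathcal N_d(f)\rceil$, which we may assume is finite. Either $N>K$, or Proposition 5(a) applies with $\min(d,N)\le\min(d,K)$. In both cases,

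$$
N\ge\frac K{\log\min(d,K)+O(1)}.\tag{6}
$$

Together with Proposition 10, this proves part 1.

For part 2, we have $D\le\log K$ and $d|\mathcal Q|^d=K^{o(1)}$. If $N\le K^2$, Proposition 5(b) gives $N^{D/(D+1)}=\Omega(K/\log^2K)$, and so

$$
N=\Omega\big(K^{1+1/D}/\log^4K\big).
$$

This also holds if $N>K^2$. Since $K^{1/D}\ge2^{(\log K)^{2\varepsilon}}$, the claim follows. ∎

By (6) and part 1, the equivalence $\mathcal N_d(f)\sim K/\log K$ holds if and only if $d\ge K^{1-o(1)}$.

## 8 Generalization Bounds

The generalization bounds of Mușat (2026) have a complexity term of order $N\log N$ for networks of cost $N$. At fixed width, the correct order is sublinear in $N$.

**Proposition 11.** *For fixed $d\ge d_0$, the class of total binary-valued functions with $\mathcal N_d(f)\le N$ has VC dimension $\Theta_d\big(N^{d^2/(d^2+1)}\log N\big)$ as $N\to\infty$.*

*Proof.* Proposition 5(b) bounds the logarithm of the size of the class, and hence its VC dimension. Conversely, every labeling of the first $n$ strings extends to a function of complexity at most $n+O(\log n)$. By Proposition 9, all these functions lie in the class for some $n=\Omega_d(N^{D/(D+1)}\log N)$. ∎

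## 9 Discussion

Turing universality does not determine the exchange rate between weights and bits. Networks of one large fixed width form a universal family with arbitrarily many parameters, yet their information per weight tends to zero. The rate of $\log K$ bits per weight requires that each weight can choose among $K^{1-o(1)}$ residual coordinates.

Norm minimization still favors short programs at fixed width. Theorem 1 applies to every sufficiently complex function, so the minimum norm determines $K(f)$ within a factor $1+O(1/d)$. The width changes the shape of this relation, from slightly sublinear to superlinear.

## Limitations & Future Work

We do not determine the exact leading constant at fixed width, the smallest valid $d_0$, or sharp asymptotics when $d$ grows no faster than $(\log K)^{1/2+o(1)}$. Our constructions use exact arithmetic and long running times. They also use heads whose dimension exceeds the residual width. The model permits this, and at fixed width it is necessary for a polynomial norm, by the remark in Section 5. All results concern global minima and make no claim about training.

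## Appendix A. A simulated Turing machine with registers

We use the following result.

**Simulator (Mușat, 2026, Appendix B).** *Every Turing machine with a one-sided tape is simulated by a CPLT with three heads and weights in $\{0,\pm1\}$, with the same output and halting behavior. Each step maps the encoding of a configuration to the encoding of the next one, and position $i$ represents tape cell $i$. Between steps, all activations lie in $\{0,1\}$. A coordinate $\mathtt{one}$ always equals 1. For each state $\varphi$, a coordinate $\mathtt{st}_\varphi$ equals 1 exactly at the scanned cell when the machine is in state $\varphi$. These coordinates are the only record of the current state between steps, and attention changes neither them nor $\mathtt{one}$.*

We add further coordinates, called *registers*, which are zero in all embeddings. They include a counter $c$ and a result $\sigma$. The simulator ignores them. We give the machine two new kinds of state.

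**Additions.** A state $\varphi$ may add a fixed integer vector $\mathbf o$ to the registers of the scanned cell. This is the unit $(\mathtt{st}_\varphi)_+$ with output column $\mathbf o$. In particular, the machine can set any of a constant number of designated registers to any integer it has computed, by repeatedly adding $\pm1$.

**Tests.** A state $\varphi$ may branch on whether $c>\sigma$ at the scanned cell, provided $c-\sigma$ is an integer. Let its ordinary transition keep the tape and head in place and enter a state $\mathrm{no}$. Two MLP units compute

$$
(c-\sigma)_+-(c-\sigma-\mathtt{st}_\varphi)_+ ,
$$

subtract it from $\mathtt{st}_{\rm no}$, and add it to $\mathtt{st}_{\rm yes}$. Where $\mathtt{st}_\varphi=0$, this quantity vanishes for all register values. Where $\mathtt{st}_\varphi=1$, it is the indicator of $c>\sigma$. The result is a valid configuration in the required state.

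These states provide two routines. First, if $\sigma$ holds a constant nonnegative integer, the machine *reads* it by raising $c$ from zero until $c>\sigma$, and then resets $c$. Second, while $\sigma=0$, the machine can *be given* a positive integer $\nu$ at cost $O(\nu)$: one state adds $\nu$ to $c$, and the machine counts down. The transition table does not depend on $\nu$.

## Appendix B. A narrow transformer that reads its own heads

We prove Proposition 9. We first describe a network with contexts $\mathbf Z$, and then apply Lemma 8 with

$$
T=[\,\mathbf x\ \ \mathbf y\ \ \mathbf e_3\ \cdots\ \mathbf e_d\,].
$$

By (4), $\det T=1$. We write $\mathbf X=T\mathbf Z$ throughout.

**State.** The first $k$ coordinates are the registers $z_1,z_2,z_3$, a gate register $g\ge0$, the registers $c$ and $\sigma$, and the simulator of the machine described below. That machine is given $d$ and $\lambda$. Its transition table depends on neither, and makes no reference to $k$. Thus $k$ is a constant. Coordinates $a>k$ are the *data coordinates*.

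**The stored program.** Put

$$
\kappa=\frac n{\log n},\qquad L=\big\lceil\omega_d(32\kappa)^{1/D}\big\rceil,\qquad
j=\lfloor\log\lambda\rfloor-\Big\lceil\sqrt{\lfloor\log\lambda\rfloor}\Big\rceil .
$$

Then $j\sim(\log n)/D$ and $2^j=o(L)$. Let $\pi$ be a program for $f$ of length at most $n$. Pad it with $10\cdots0$ and split it into

$$
H=\Big\lceil\frac{n+1}{(d-k)^2j}\Big\rceil\sim(1-k/d)^{-2}\kappa
$$

blocks of $(d-k)^2j$ bits. Lemma 6 gives $|\mathcal B|\ge8\kappa$, which exceeds $H$ for large $n$ because $d\ge2k$.

Choose distinct $B_1,\dots,B_H\in\mathcal B$. Order them lexicographically by address, after changing the sign of each address to make $v$ positive. Store block $h$ in a matrix $C_h$ that has entries in $\{1,\dots,2^j\}$ when both indices exceed $k$, and zeros elsewhere. These entries are exactly the nonzero base-$\lambda$ digits of the positive integer

$$
\mu_h=\mathbf x^\top C_h\mathbf y=\sum_{a,b>k}(C_h)_{ab}\,\lambda^{a-1+d(b-2)} .
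$$

Add the *memory heads* $(T^\top B_hT,\ C_hT,\ 0)$. Their scores are $\delta^2\mathbf X_i^\top B_h\mathbf X_{i'}$ and their values are $\delta^2C_h\mathbf X_i$. They write only to data coordinates. Lemma 8 turns them into the cheap heads $(B_h,C_h,0)$.

**The MLP.** At every step and position, clear each data coordinate and the old value of $\sigma$, using the identity $z=(z)_+-(-z)_+$. In parallel, write

$$
\sigma\leftarrow\delta^{-2}\sum_{a>k}x_a\big[(z_a)_+-(z_a-g)_+\big].\tag{7}
$$

The bracket always lies in $[0,g]$, and equals $z_a$ when $0\le z_a\le g$. So the new $\sigma$ lies in $[0,\delta^{-2}\Lambda g]$, whatever the memory heads have written.

The machine sets registers only at cells 1 and 2. Call every other cell *ordinary*. Between steps, an ordinary column of $\mathbf X$ has entries in $\{0,1\}$ and zero data coordinates. Cell 0 is ordinary, as Lemma 8 requires.

**One measurement.** Let $\alpha$ and $\beta\ge1$ be integers with $|\alpha|\le\Lambda^d$ and $\alpha v_h+\beta w_h\ne0$ for every $h$. Set

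$$
\Gamma=d\Lambda,\qquad G=\Gamma\beta\Lambda^{2d},\qquad A=\delta^{-2}\Lambda G+1,\qquad q=10d^2A^3 .
$$

The machine sets $z_1=q$ and $g=G$ at cell 1, and $z_2=\Gamma\beta$ and $z_3=\Gamma\alpha$ at cell 2. It sets all other registers under its control to zero. From the next step on, and as long as $0\le c\le A$ at cell 1,

$$
\mathbf X_1=q\mathbf x+\boldsymbol\xi,\qquad
\mathbf X_2=\Gamma(\alpha\mathbf e_3+\beta\mathbf y)+\boldsymbol\xi',
\qquad\|\boldsymbol\xi\|_\infty\le A,\quad\|\boldsymbol\xi'\|_\infty\le1 .
$$

The number $A$ also bounds the entries of $\mathbf x$, of $B_h$, and of every $\mathbf X_i$ with $i\ne1$.

Consider the scores of head $h$ for the query at cell 1, divided by $\delta^2q$. For a key $i\ne1$, the contribution of $\boldsymbol\xi$ has magnitude at most $d^2A^3/q=1/10$. Using (5), we obtain:

- An ordinary cell has a score within $\Gamma/4+1/10$ of zero.
- Cell 2 has a score within $\Gamma/4+1/10$ of $\Gamma(\alpha v_h+\beta w_h)$.
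- Cell 1 has a score at most $-q+2d^2A^3+1/10<-\Gamma$, because $\mathbf x^\top B_h\mathbf x\le-1$.

If $\alpha v_h+\beta w_h>0$, the head therefore attends to cell 2 alone and contributes $\delta^2\Gamma\beta\,C_h\mathbf y$. Otherwise it attends only to ordinary cells and contributes zero.

Each data coordinate at cell 1 now lies between 0 and $\Gamma\beta H\lambda\|\mathbf y\|_1$. This is at most $G$, since $H\le\Lambda^d$ and $\|\mathbf y\|_1\le2\Lambda^{d-2}$. By (7),

$$
\sigma=\Gamma\beta\,S(\alpha,\beta),\qquad\text{where}\quad S(\alpha,\beta)=\sum_{h:\ \alpha v_h+\beta w_h>0}\mu_h .
$$

This is a nonnegative integer less than $A$. The machine waits two steps and reads it. Reading keeps $c\le\sigma+1\le A$, so the value stays constant during the routine. The machine thus obtains $S(\alpha,\beta)$.

**Isolating a head.** The machine runs lexicographically through all coprime pairs $(v,w)$ with $0<v<\Lambda$ and $|w|<\Lambda^{d-1}$. For each pair it makes two measurements, with

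$$
\alpha_\pm=-\Lambda w\pm1,\qquad\beta=\Lambda v .
$$

These satisfy

$$
\alpha_\pm v_h+\beta w_h=\Lambda(vw_h-wv_h)\pm v_h .
$$

Since $0<|v_h|<\Lambda$, this is never zero. Its sign differs between the two measurements exactly when $(v_h,w_h)$ is parallel to $(v,w)$, which happens for at most one head. Hence $|S(\alpha_+,\beta)-S(\alpha_-,\beta)|$ equals $\mu_h$ if there is such a head, and zero otherwise.

The machine obtains $\mu_1,\dots,\mu_H$ in order. It extracts their nonzero digits, converts each to $j$ bits, and removes the padding. It then runs $U$ with the program $\pi$ on the input, which it has kept on its tape. Nothing is emitted before this stage, so the network computes $f$.

**Parameter cost.** After the change of basis, Lemma 3 bounds the cost of memory head $h$ by

$$
\gamma(B_h)+\gamma(C_h)\le L+O_d(1)+2D\,2^j=(1+o(1))L .
$$

For the other weights, note that $T^{-1}$ acts on a column $(X_1,\dots,X_d)$ by

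$$
z_1=(\Lambda+1)X_1-(\Lambda/\lambda)X_2,\qquad z_2=X_2-\lambda X_1,\qquad z_a=X_a-x_az_1-y_az_2\quad(a\ge3).
$$

Row $a$ of $T^{-1}$ therefore has entries $O(\Lambda^a)$. The simulator's three heads involve only the first $k$ coordinates, so their transformed matrices have entries $O(\Lambda^{2k})$. The head added by Lemma 8 has entries $O(\Lambda^d)$. There are $O_d(1)$ MLP units before copying, and their transformed output columns have entries $O_d(\Lambda^d)$.

Since $d\ge2k$, everything outside the memory heads costs $O_d(\Lambda^d)=O_d(L^D)=O_d(\kappa)$. The total is at most

$$
(1+o(1))HL+O_d(\kappa)=(1+o(1))\,32^{1/D}(1-k/d)^{-2}\omega_d\,\kappa^{1+1/D}. \qquad∎
$$

## Appendix C. A wide transformer that reads its own heads

We prove Proposition 10. Fix an integer $s\ge2$ with $(\frac12+\varepsilon)(2-\frac2s)>1+\varepsilon$, and put

$$
b=\big\lfloor\min(d/6,\ n/\log^2n)\big\rfloor,\qquad t=\big\lceil(\log n)^{1+\varepsilon}\big\rceil,\qquad a=\big\lceil\sqrt{\log n}\,\big\rceil .
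$$

For large $n$, we have $a\le b$ and $t\le b^{2-2/s}$. Also $\log b\sim\log\min(d,n)$, uniformly in the allowed range of $d$.

**The stored program.** Let $\mathcal M$ be the set from Lemma 7. Pad the program as before, split it into blocks of $\lfloor\log|\mathcal M|\rfloor$ bits, and treat each block as a lexicographic index into $\mathcal M$. This gives matrices $C_1,\dots,C_H$ with

$$
H\le(1+o(1))\frac n{t(2s-2)\log b}<2^{a^2}.
$$

Define $\mathbf x,\mathbf y\in\mathbb Z^a$ afresh. Let $x_i=2^{i-1}$. Let $y_i=2^{a(i-1)}$ when this is at most $H$, and $y_i=0$ otherwise. The binary digits of each $h\le H$ form a matrix $B_h\in\{0,1\}^{a\times a}$ with $\mathbf y^\top B_h\mathbf x=h$.

**State.** We use a simulator from Appendix A with scalar registers $z_1,z_2,g,c,\sigma$ and five blocks of registers:

- a query $\mathbf q$ and a key $\mathbf k$, each of size $a$;
- a row pointer $\boldsymbol\rho$, a column pointer $\boldsymbol\chi$ and an output $\mathbf o$, each of size $b$.

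The width is at most $5b+O(1)\le d$. The machine is given $b,t,s$ and $H$.

A pointer is initialized by adding its first basis vector. A state $\varphi$ advances the row pointer through the units $(\rho_i+\mathtt{st}_\varphi-\mathtt{one})_+$, each of which subtracts its value from $\rho_i$ and adds it to $\rho_{i+1}$, cyclically. The column pointer is handled in the same way.

**Heads and MLP.** Memory head $h$ gives key position $i$ and query position $i'$ the score

$$
\delta^2\big(\mathbf k_i^\top B_h\mathbf q_{i'}+(z_2)_i(z_1)_{i'}\big),
$$

and writes the value $\delta^2C_h\boldsymbol\chi_i$ into $\mathbf o$. At every step, the MLP clears $\mathbf o$ and overwrites

$$
\sigma\leftarrow\delta^{-2}\sum_{i=1}^b\big[(o_i-g)_+-(o_i-g-\rho_i)_+\big].
$$

This is zero wherever the row pointer is zero.

**Reading an entry.** To address head $h_0\in\{1,\dots,H+1\}$, row $i$ and column $j$, the machine sets

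$$
\text{cell 1: }\ \mathbf q=\mathbf x,\ z_1=1,\ \boldsymbol\rho=\mathbf e_i;
\qquad
\text{cell 2: }\ \mathbf k=2\mathbf y,\ z_2=1-2h_0,\ \boldsymbol\chi=\mathbf e_j .
$$

Each of these registers is zero at all other cells. For the query at cell 1, head $h$ gives cell 2 the score $\delta^2(2h-2h_0+1)$ and gives every other cell the score zero. It attends to cell 2 alone if $h\ge h_0$. Otherwise it attends only to cells with $\boldsymbol\chi=0$. At cell 1 we obtain

$$
o_i=\delta^2\sum_{h\ge h_0}(C_h)_{ij},\qquad\sigma=\delta^{-2}\min\big((o_i-g)_+,1\big).
$$

For integer $g$, this value of $\sigma$ is a nonnegative integer. The machine reads it for $g=0,1,2,\dots$ until it is zero, waiting one step after each change. The readings sum to $\sum_{h\ge h_0}(C_h)_{ij}$.

Taking differences in $h_0$ recovers every $C_h$. The machine enumerates $\mathcal M$, recovers the program, and runs it on the input.

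**Parameter cost.** Each memory head costs at most $2st+2(a^2+1)=(1+o(1))2st$. The simulator, the pointers, the given constants and the vectors $\mathbf x,\mathbf y$ cost $O_s(b+t+H+2^a)=o(n/\log b)$ in total. The network therefore costs at most

$$
(1+o(1))\,\frac s{s-1}\cdot\frac n{\log\min(d,n)} .
$$

Since $s$ can be taken arbitrarily large, the proposition follows. ∎

## Appendix D. The volume of the head polytope

We prove that $\omega_d=\Theta(d^{3/2})$, which completes Lemma 3.

**Upper bound on the volume.** For admissible $\mathbf u,\mathbf v$, the nuclear norm of $\mathbf u\mathbf v^\top$ is

$$
\|\mathbf u\|_2\|\mathbf v\|_2\le m\big(\|\mathbf u\|_p^p+\|\mathbf v\|_p^p\big).
$$

So $\mathcal P_d$ lies in the nuclear norm ball of radius $m$. By Saint Raymond (1984), the $D$-th root of the volume of the unit nuclear norm ball in $\mathbb R^{d\times d}$ is $\Theta(d^{-3/2})$. Hence $\omega_d=\Omega(d^{3/2})$.

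**Lower bound on the volume.** Let $G$ be a matrix with rows $G_a$ and with norm at most 1 in the norm dual to $\|\cdot\|$. Sign vectors are admissible, so $\mathbf u^\top G\mathbf v\le2d$ for all $\mathbf u,\mathbf v\in\{\pm1\}^d$. Choose $\mathbf v$ uniformly and then $\mathbf u$ optimally. Khintchine's inequality $\mathbb E|\langle G_a,\mathbf v\rangle|\ge\|G_a\|_2/\sqrt2$ (Szarek, 1976) gives

$$
\sum_a\|G_a\|_2\le2\sqrt2\,d .
$$

Thus $\langle B,G\rangle\le3d^{3/2}\max_{a,b}|B_{ab}|$ for every $B$. By duality, $\mathcal P_d$ contains the cube of matrices whose entries have magnitude at most $1/(3d^{3/2})$. Therefore $\omega_d\le\frac32d^{3/2}$. ∎
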